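# Probes That Recover the Whole Spherical Field from a Subset of the Rotation Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the choice of probe can compensate for a truncated spherical near-field scan. A probe confines the measurements to a subspace of the band-limited functions on $\mathrm{SO}(3)$. We ask whether this subspace can avoid all functions that are poorly concentrated on the measurement domain, and we find two sharp thresholds. Let $\tau$ be the smallest fraction of a great circle that is scanned, and let $q=1$ in acoustics and $q=2$ in electromagnetics. If $J\tau>q$, an explicit probe with $J$ azimuthal modes keeps every Slepian concentration above a constant independent of the band-limit. If $J\tau<q$, every probe with $J$ modes has exponentially small concentrations. For domains that miss a great circle, the second threshold gives the rate at which the azimuthal order must grow with the degree. As a consequence, one probe recovers all coefficients of an $s$-sparse field from $O(s\ln^4N)$ samples in any open subset of $\mathrm{SO}(3)$, with no assumption on where the field is concentrated.

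## I. Introduction

In spherical near-field metrology, the radiation pattern of an antenna or loudspeaker is computed from the output of a probe that is rotated relative to the device [1]. This output is a series of Wigner $D$-functions on the rotation group. A positioner often cannot reach every rotation, so the series is observed only on a subset $R$. Methods for such truncated data generally aim at accuracy over part of the sphere [1], [2].

Compressive sensing (CS) guarantees for Wigner $D$-functions were obtained for samples from the whole group in [3]. Valdez, Yuffa, and Wakin [4] treated latitudinal belts by passing to Slepian functions on $\mathrm{SO}(3)$ and discarding those with concentration below a cutoff $\lambda_c$. Their guarantee uses on the order of $\lambda_c^{-1}\sqrt{N_D}\,s\ln^4N_D$ samples, where $N_D$ is the number of band-limited $D$-functions and $s$ is the sparsity in the Slepian basis. Its error bound contains the energy outside $R$. Some such loss is unavoidable over all band-limited functions, because a set that controls their norms uniformly cannot have holes of fixed size [5].

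However, most band-limited functions never occur as measurements. As noted in [4], each Wigner coefficient is a product of a field coefficient and a probe coefficient. At band-limit $L$, the measurements therefore fill a subspace of dimension of order $L^2$, whereas $N_D$ is of order $L^3$. The probe selects this subspace. This leads to our question:

*Can the probe be chosen so that poorly concentrated measurements do not occur, and how complicated must such a probe be?*

For a scan around a circle the answer is no, since a probe only rescales Fourier coefficients. On $\mathrm{SO}(3)$ the probe also has azimuthal modes. Additional modes are usually treated as an effect to be corrected [6]. We have found no earlier result on whether they can remove the instability caused by truncation.

### A. Approach and Contributions

Theorem 5 gives the threshold on the number of modes. Theorem 6 gives the threshold on their order, and covers domains for which no finite number suffices. Neither result assumes sparsity. Theorem 7 is the resulting CS guarantee. Section V works out belts and a simple ring-shaped probe. Proofs are in the supplementary material, Sections VII and VIII.

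The proofs draw on several existing ideas.

- We reduce high degrees to trigonometric series on great circles. This is an elementary form of the averaging method on spheres [7]. The smallest time that a geodesic spends in a region is familiar from the observability of waves [8].
- We assign degrees to modes using the quasicrystals of Matei and Meyer [9], [10]. The converse is a dimension count in the spirit of Landau [11].
- We restore low degrees by adapting Haraux's averaging argument [12].
- Our random probe is related to the equidistribution of random spherical harmonics [13] and to CS by random convolution or random group orbits [14], [15].

### B. Notation

We write $G=\mathrm{SO}(3)$. Measures on $G$ and on circles have total mass one, $|R|$ is the measure of $R$, and $\|w\|_R^2=\int_R|w|^2dg$. An unmarked norm is the $L_2(G)$, $\ell_2$, or operator norm. Inner products are linear in the first argument. The $\ell_1$ distance from $A$ to the $s$-sparse vectors is $\sigma_s(A)_1$. Positive constants $c,C$ may change between lines and never depend on $L$.

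## II. Background

### A. Measurements with a General Probe

Let $H_n=\mathbb C^{2n+1}$ have the standard basis $e_{-n},\dots,e_n$. Let $Y=(Y_1,Y_2,Y_3)$ be the angular momentum matrices in the Condon–Shortley convention [16], so that $Y_3e_\mu=\mu e_\mu$. The rotation $g$ with Euler angles $(\phi,\beta,\chi)$ acts on $H_n$ by
$$\pi_n(g)=e^{-i\phi Y_3}e^{-i\beta Y_2}e^{-i\chi Y_3}.$$
The probe axis $g\hat z$ has polar angle $\beta$ and azimuth $\phi$, and $\chi$ is the polarization angle. For $A,v\in H_n$, put
$$[A,v](g)=\sqrt{2n+1}\,\langle A,\pi_n(g)v\rangle .$$

Up to the convention for angles, the $[e_m,e_\mu]$ are the orthonormal Wigner $D$-functions. They are real analytic and depend on $\chi$ through the factor $e^{i\mu\chi}$. Different degrees are orthogonal, and within one degree
$$\big\langle[A,v],[A',v']\big\rangle=\langle A,A'\rangle\langle v',v\rangle. \tag{1}$$
We will use the formula
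$$[e_n,e_\mu](g)=\pm\sqrt{(2n+1)\binom{2n}{n+\mu}}\;e^{in\phi+i\mu\chi}\cos^{n+\mu}\tfrac\beta2\,\sin^{n-\mu}\tfrac\beta2 \tag{2}$$
and the bound [3]
$$\sin\beta\,\big|[e_m,e_\mu](g)\big|^2\le CN_D^{1/6},\qquad n\le L. \tag{3}$$

Let $q$ be the number of wave types and $n_0$ the lowest degree. Thus $(q,n_0)=(1,0)$ in acoustics and $(q,n_0)=(2,1)$ in electromagnetics (EM). A *field* is a square-summable family $A=(A_n^\ell)$ with $A_n^\ell\in H_n$, $n\ge n_0$, and $1\le\ell\le q$.

**Definition 1 (Probe).** A probe $p$ consists of linearly independent unit vectors $p_n^1,\dots,p_n^q\in H_n$ for each $n\ge n_0$. Its output for the field $A$ is
$$WA=\sum_{n,\ell}[A_n^\ell,p_n^\ell]. \tag{4}$$
Its *modes* are the integers $\mu$ for which some $p_n^\ell$ has a nonzero $e_\mu$ component.

Equation (4) is the transmission formula of [1], with the lengths of the probe response vectors absorbed into $A$. The usual probes have the single mode $0$ in acoustics and the modes $\pm1$ in EM.

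By (1), $W$ is injective and $\|W\|\le\sqrt q$. If $\pi(h)$ acts by $\pi_n(h)$ on every $A_n^\ell$, then
$$(W\pi(h)A)(g)=(WA)(h^{-1}g). \tag{5}$$

### B. Slepian Concentrations of a Probe

Fields with degrees at most $L$ form a space of dimension $N=q((L+1)^2-n_0^2)$. Let $V_L$ be its image under $W$. The *concentrations* of the probe are the eigenvalues of the quadratic form $\|w\|_R^2$ on $V_L$. They are obtained by compressing the Slepian matrix of [4] to $V_L$. The smallest is
$$\lambda_L(p,R)=\min_{0\ne w\in V_L}\frac{\|w\|_R^2}{\|w\|^2}.$$
By (5), $\lambda_L(p,hR)=\lambda_L(p,R)$ for every rotation $h$.

**Definition 2 (Completion).** The probe $p$ *completes* $R$ if there is $c>0$ such that $\|WA\|_R^2\ge c\|A\|^2$ for every field $A$.

In that case $\lambda_L\ge c/q$ for all $L$, and least squares on $R$ recovers the entire field with bounded noise amplification.

## III. Guarantees for Exponential Systems and Random Samples

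We use two published results. The first states that one set of frequencies works on every open set of sufficient measure.

**Theorem 3 (Matei–Meyer [9]; see [10, Thm. B and Lem. 2.5]).** Let $\omega$ be irrational, let $I\subset\mathbb R/\mathbb Z$ be a half-open interval, and let $\Lambda=\{n\in\mathbb Z:n\omega\in I\}$. For every open $S\subset\mathbb R/2\pi\mathbb Z$ with $|S|>|I|$, there is $c>0$ such that all finite sums satisfy
$$\int_S\Big|\sum_{n\in\Lambda}c_ne^{int}\Big|^2\frac{dt}{2\pi}\ge c\sum_{n\in\Lambda}|c_n|^2 .$$

**Theorem 4 (Brugiapaglia–Dirksen–Jung–Rauhut [17, Thm. 1.1]).** There are absolute constants $\delta_0,c_0,c_1>0$ with the following property. Let $X_1,\dots,X_M$ be independent copies of a random vector $X\in\mathbb C^N$ with $\|X\|_\infty\le K$. Let $T\subset\{z:\|z\|_1\le\sqrt s\}$ and $0<\delta<\delta_0$. If
$$M\ge c_0K^2\delta^{-2}s\ln(eN)\ln^2(sK^2/\delta),$$
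then, with probability at least $1-2e^{-\delta^2M/(sK^2)}$,
$$\sup_{z\in T}\Big|\frac1M\sum_{i=1}^M|\langle z,X_i\rangle|^2-\mathbb E|\langle z,X\rangle|^2\Big|\le c_1\delta\Big(1+\sup_{z\in T}\mathbb E|\langle z,X\rangle|^2\Big).$$

## IV. Recovering the Whole Field from the Restricted Domain $R$

We first consider probes with finitely many modes. We then allow the order to grow with the degree, and finally pass to finitely many samples.

### A. The Number of Modes

Suppose the probe axis ranges over $\Omega\subset S^2$ and all polarization angles are available. Define
$$R_\Omega=\{g:g\hat z\in\Omega\},\qquad \tau(\Omega)=\inf_{\text{great circles }\Gamma}\frac{\operatorname{length}(\Gamma\cap\Omega)}{2\pi}.$$

Fix a set $\mathcal M=\{\mu_0,\dots,\mu_{J-1}\}$ of $J$ integers. We require that at least $q$ of them satisfy $|\mu|\le n_0$, since otherwise no probe has its modes in $\mathcal M$. Put $n_1=\max_j|\mu_j|$, fix an irrational $\omega$, and set
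$$\Lambda_j=\Big\{n\in\mathbb Z:\ n\omega\in\big[\tfrac jJ,\tfrac{j+q}J\big)\bmod 1\Big\}.$$
Each integer lies in exactly $q$ of these sets.

The *quasiperiodic probe* is defined as follows. For $n\ge n_1$, its vectors $p_n^\ell$ are the $e_{\mu_j}$ with $n\in\Lambda_j$. For $n<n_1$, they are any $q$ distinct basis vectors $e_\mu\in H_n$ with $\mu\in\mathcal M$.

**Theorem 5 (Threshold for the Number of Modes).**

(i) If $\Omega$ is open and $J\tau(\Omega)>q$, the quasiperiodic probe completes $R_\Omega$.

(ii) If $\Omega$ is closed and $J\tau(\Omega)<q$, every probe with modes in $\mathcal M$ satisfies
$$\lambda_L(p,R_\Omega)\le Ce^{-cL}.$$
The constants depend only on $\Omega$, $\mathcal M$, and $q$.

*Proof:* See Section VIII-A.

*Remark 1.* The probe in (i) depends on neither $\Omega$ nor $L$. The threshold depends only on how many modes there are, and not on which they are.

*Remark 2.* The usual probes have $J=q$, so they fall under (ii) for every closed $\Omega\ne S^2$. One additional mode handles every open region with $\tau>1/2$ in acoustics and $\tau>2/3$ in EM.

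### B. The Order of the Modes

If the closure of $\Omega$ misses a great circle, Theorem 5 rules out every finite set of modes. For any nonempty $R\subset G$, which may also restrict the polarization angle, define
$$\kappa_*(R)=\sup_{u\in S^2}\ \inf_{g\in R}|u\cdot g\hat z|.$$
This is the sine of the largest distance from a great circle to the set of probe axes.

Let $0<\kappa\le1$ and $k_n=\lceil\kappa n\rceil$. A probe has *relative order* $\kappa$ if each $p_n^\ell$ involves only modes with $|\mu|\le k_n$. The *random probe* of relative order $\kappa$ is
$$p_n^\ell=(2k_n+1)^{-1/2}\sum_{|\mu|\le k_n}\xi^\ell_{n,\mu}e_\mu,$$
where the $\xi^\ell_{n,\mu}$ are independent and uniform on the unit circle. It satisfies Definition 1 almost surely.

**Theorem 6 (Threshold for the Order of the Modes).**

(i) Almost surely, the random probe completes every open $R$ with $\kappa_*(R)<\kappa$.

(ii) If $R$ is measurable and $\kappa_*(R)>\kappa$, every probe of relative order $\kappa$ satisfies $\lambda_L(p,R)\le Ce^{-cL}$.

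(iii) For $\kappa=1$, the random probe almost surely has the following property. For every open $R$ with $|\partial R|=0$ and every $\varepsilon>0$, the number of concentrations outside $[\,|R|-\varepsilon,\,|R|+\varepsilon\,]$ is bounded as $L\to\infty$.

*Proof:* See Section VIII-B.

*Remark 3.* A nonempty open set contains rotations with two nonparallel probe axes, so it has $\kappa_*<1$. Hence a single probe completes every nonempty open subset of $\mathrm{SO}(3)$. For this probe, the familiar clusters of Slepian eigenvalues near $0$ and $1$ are replaced by one cluster at $|R|$.

### C. Compressive Sensing on $R$

Let $R$ be open, $L\ge2$, and $1\le s\le N$. We need the following definitions.

1. The positions $g_1,\dots,g_M$ are independent, with Euler angles uniformly distributed over $R$.
2. The matrix $\Phi$ maps a band-limited field $A\in\mathbb C^N$ to $(WA(g_i))_{i=1}^M$.
3. The matrix $P$ is diagonal with entries $\sqrt{\sin\beta_i}$.

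**Theorem 7 (Sparse Recovery of the Whole Field).** Assume one of the following.

(a) The probe has finitely many modes and completes $R$, and $M\ge CN_D^{1/6}s\ln^3N$.

(b) The probe is a realization of the random probe with $\kappa>\kappa_*(R)$, outside a null set, and $M\ge Cs\ln^4N$.

Then, with probability at least $1-2N^{-\ln^2N}$ over the positions, the following holds for all $A$ and all $y=\Phi A+\eta$ with $\|P\eta\|_\infty\le\epsilon$. Every minimizer $\widehat A$ of $\|z\|_1$ subject to $\|P(\Phi z-y)\|\le\sqrt M\epsilon$ satisfies
$$\|A-\widehat A\|\le C\Big(\frac{\sigma_s(A)_1}{\sqrt s}+\epsilon\Big).$$
The constant $C$ depends only on the probe and $R$.

*Proof:* See Section VIII-C.

*Remark 4.* Compared with [4], there is no cutoff and no error term from outside $R$. Sparsity is measured in the original coefficients, and the factor $\sqrt{N_D}$ is reduced or removed. The price is that the probe must be designed, whereas [4] applies to any probe.

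## V. Examples

### A. Latitudinal Belts

**Proposition 8.** Let $\Omega$ be the open or closed belt between polar angles $\Theta_1$ and $\Theta_2$. If $\Theta_1<\pi/2<\Theta_2$, then $\tau(\Omega)=(\Theta_2-\Theta_1)/\pi$. If $\Theta_2\le\pi/2$, then $\kappa_*(R_\Omega)=\cos\Theta_2$.

*Proof:* See Section VIII-D.

For a belt that crosses the equator, the least number of modes of a completing probe is therefore
$$\Big\lceil \frac{q\pi}{\Theta_2-\Theta_1}\Big\rceil$$
whenever the ratio is not an integer. If it is an integer, at most one more mode is needed.

| Belt | $\tau$ | Modes (acoustics) | Modes (EM) |
|---|---|---|---|
| $0^\circ$ to $175^\circ$, as in [4] | $35/36$ | 2 | 3 |
| $0^\circ$ to $100^\circ$ | $5/9$ | 2 | 4 |
| $55^\circ$ to $125^\circ$ | $7/18$ | 3 | 6 |

The hemisphere, also studied in [4], is a boundary case. It has $\tau=0$ when open and $\tau=1/2$ when closed. Theorem 6 completes it for every $\kappa>0$.

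In acoustics, three modes suffice for the hemisphere by symmetry. Take $p_n=e_0$ for even $n$ and $p_n=(e_1-e_{-1})/\sqrt2$ for odd $n$. The half-turn $r$ about $\hat x$ sends $e_\mu$ to $(-1)^ne_{-\mu}$, so it fixes every $p_n$. Thus $WA(gr)=WA(g)$ while $gr\hat z=-g\hat z$, and every concentration equals $1/2$.

### B. A Ring Probe

Let $q=1$ and $0<\delta\le\pi/2$. Average the ideal point probe over a ring of angular radius $\delta$ about the probe axis, with weight $1+e^{i\varphi}$ at azimuth $\varphi$. This gives $p_0=e_0$ and
$$p_n\ \propto\ P_n(\cos\delta)\,e_0-\frac{\sin\delta\,P_n'(\cos\delta)}{\sqrt{n(n+1)}}\,e_1,\qquad n\ge1. \tag{6}$$
These vectors are nonzero because the Legendre polynomial $P_n$ has simple zeros.

**Proposition 9.** Let $\Omega$ be open, and suppose no two points of $S^2\setminus\Omega$ are at angular distance $2\delta$. Then the ring probe completes $R_\Omega$. For every $\varepsilon>0$, the number of its concentrations below $1/2-\varepsilon$ is bounded as $L\to\infty$.

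*Proof:* See Section VIII-E.

For example, the $5^\circ$ polar gap in [4] is completed by a ring of any radius in $(5^\circ,90^\circ]$.

## VI. Conclusion

The instability of a truncated spherical scan depends on the probe as well as on the domain. Great circles determine how many azimuthal modes are needed to remove it and how high their order must be. Above the thresholds the whole field is stably determined. Below them the problem is exponentially ill-conditioned for every probe.

Several limitations remain. We have not settled the cases of equality in general, nor the regions whose interior and closure lie on opposite sides of the threshold in Theorem 5. The stability constants are independent of $L$, but we have not estimated them, and they may be very small for small domains. Our probes are extended apertures, and we have not studied their fabrication. Finally, the model (4) describes limits on the positioner. It does not describe radiation absorbed by a support before it reaches the probe.

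# Supplementary Material

## VII. Derivations of Auxiliary Results

We say that an inequality holds *at high degrees* if there is $n_2$ such that it holds for all fields supported in degrees greater than $n_2$. We use two standard facts about compact operators.

- If $\mathcal K$ is compact and $\varepsilon>0$, then $|\langle\mathcal KA,A\rangle|\le\varepsilon\|A\|^2$ at high degrees.
- An operator is compact if it changes the degree by a bounded amount and the norms of its blocks tend to zero.

### A. Reduction to Great Circles

Let $C_{n'}:H_n\otimes H_j\to H_{n'}$, for $|n-j|\le n'\le n+j$, be the components of the unitary Clebsch–Gordan decomposition. For $x,y\in H_j$ and $A,v\in H_n$, decomposing $\pi_n\otimes\pi_j$ gives
$$\langle x,\pi_j(g)y\rangle\,[A,v](g)=\sum_{n'}\sqrt{\frac{2n+1}{2n'+1}}\,\big[C_{n'}(A\otimes x),C_{n'}(v\otimes y)\big](g). \tag{7}$$

For $B=(B_n)\in\bigoplus_nH_n$, define
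$$U_\mu B=\sum_{n\ge|\mu|}[B_n,e_\mu],\qquad f^B_g(t)=\sum_n[B_n,e_n](g)\,e^{int}.$$
Each $g$ also determines a great circle $\gamma_g(t)=-g(\hat x\cos t+\hat y\sin t)$.

**Lemma 10.** For each integer $\mu$ and each $a\in C(S^2)$, there is a compact operator $\mathcal K$ such that
$$\int_Ga(g\hat z)|U_\mu B|^2dg=\int_G\int_0^{2\pi}a(\gamma_g(t))\,|f_g^B(t)|^2\frac{dt}{2\pi}\,dg+\langle\mathcal KB,B\rangle .$$

*Proof.* Let $UB=\sum_n[B_n,e_n]$, which is an isometry. If $r_t$ is rotation by $t$ about $\hat z$, then $UB(gr_t)=f_g^B(t)$ and $-gr_t\hat x=\gamma_g(t)$. By invariance of $dg$, the double integral equals $\int_G a(-g\hat x)|UB|^2dg$. We must therefore show that
$$U_\mu^*\,a(g\hat z)\,U_\mu-U^*a(-g\hat x)\,U\quad\text{is compact}. \tag{8}$$

Identify $H_1$ with $\mathbb C^3$ through $e_0=\hat z$ and $e_{\pm1}=\mp(\hat x\pm i\hat y)/\sqrt2$. Then $\pi_1(g)=g$ and $-\hat x=(e_1-e_{-1})/\sqrt2$. The Clebsch–Gordan table for $j=1$ [16] gives
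$$C_{n+1}(e_\mu\otimes e_0)=\sqrt{\tfrac{(n+1)^2-\mu^2}{(2n+1)(n+1)}}\,e_\mu,\qquad C_{n-1}(e_\mu\otimes e_0)=-\sqrt{\tfrac{n^2-\mu^2}{n(2n+1)}}\,e_\mu,$$
$$C_{n+1}(e_n\otimes e_1)=e_{n+1},\qquad C_{n-1}(e_n\otimes e_{-1})=\sqrt{\tfrac{2n-1}{2n+1}}\,e_{n-1}.$$
By unitarity, the other components of these three tensors tend to zero as $n\to\infty$. Hence both choices $(v_n,y)=(e_\mu,\hat z)$ and $(v_n,y)=(e_n,-\hat x)$ satisfy
$$C_{n\pm1}(v_n\otimes y)=\pm2^{-1/2}v_{n\pm1}+o(1),\qquad C_n(v_n\otimes y)=o(1).$$

For $x\in\mathbb R^3$, define a bounded operator $T_x$ by $T_x=0$ on $H_0$ and
$$T_xB_n=2^{-1/2}\big(C_{n+1}(B_n\otimes x)-C_{n-1}(B_n\otimes x)\big),\qquad n\ge1.$$
By (7), both $(x\cdot g\hat z)U_\mu-U_\mu T_x$ and $(-x\cdot g\hat x)U-UT_x$ are compact. Also, $U_\mu^*U_\mu-I$ has finite rank.

It follows that if $a$ is a product of linear functions, both terms in (8) differ by a compact operator from the same product of operators $T_x$. Polynomials are dense in $C(S^2)$, and norm limits of compact operators are compact. This proves (8). ∎

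### B. Restoring the Low Degrees

**Lemma 11.** Let $R$ be open, and let $a\in C(G)$ satisfy $0\le a\le1$ and have compact support $R_0\subset R$. If $\int a|WA|^2dg\ge c\|A\|^2$ at high degrees, then the probe completes $R$.

*Proof.* Suppose the hypothesis holds above degree $n_2$. Choose an open neighborhood $O$ of the identity such that $h^{-1}R_0\subset R$ for $h\in O$. By (5),
$$\|W\pi(h)A\|_{R_0}\le\|WA\|_R,\qquad h\in O.$$

The entries of $\pi_0,\dots,\pi_{n_2}$ are analytic and linearly independent on the connected group $G$, so they are linearly independent on $O$. Hence there is $f\in L_2(O)$ for which $F=\int_Of(h)\pi(h)\,dh$ is the identity in all degrees $n\le n_2$. By Plancherel's theorem, the norm of $F$ in degree $n$ is at most $\|f\|/\sqrt{2n+1}$. It is therefore at most $1/2$ above some degree $n_3$.

For any field $A$, the field $A'=A-FA$ is supported above degree $n_2$. Consequently,
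$$\sqrt c\,\|A'\|\le\|WA'\|_{R_0}\le(1+\|f\|_{L_1})\|WA\|_R .$$
Write $A=A_{\rm lo}+A_{\rm hi}$, where $A_{\rm hi}$ contains the degrees above $n_3$. Then $\|A_{\rm hi}\|\le2\|A'\|\le C\|WA\|_R$.

By analyticity and the injectivity of $W$, the map $A\mapsto\|WA\|_R$ is a norm on the finite-dimensional space of fields with degrees at most $n_3$. Thus
$$\|A_{\rm lo}\|\le C\|WA_{\rm lo}\|_R\le C\big(\|WA\|_R+\sqrt q\,\|A_{\rm hi}\|\big)\le C\|WA\|_R.\qquad∎$$

### C. Polynomials That Are Small Near a Set of Arcs

**Lemma 12.** Let $S$ be a compact subset of the unit circle with $|S|<\alpha\le1$. There are $c>0$ and an open set $\mathcal O\subset\mathbb C$ containing $S$ with the following property. For each large $k$ there is a set $Z_k$ of at most $\alpha k$ points such that every polynomial $Q$ of degree at most $k$ that vanishes on $Z_k$ satisfies
$$\sup_{\mathcal O}|Q|\le4e^{-ck}\max_{|\zeta|=1}|Q(\zeta)|.$$

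*Proof.* Normalize the maximum to one. Cover $S$ by finitely many arcs $\{e^{it}:|t-t_j|<b_j\}$ with $\sum b_j/\pi<\alpha$. Choose $0<\varepsilon<1$ such that $(1+\varepsilon)^2\sum b_j/\pi<\alpha$.

Consider one arc, rotated so that it is $|t|<b$. Put $\nu=(1+\varepsilon)k/2$. Let $r$ be the least odd multiple of $\pi/(2\nu)$ with $r\ge(1+\varepsilon)b$. Include in $Z_k$ the points $e^{it}$ with $t\in[-r,r]$ and $\sin\nu t=0$. There are at most $(1+\varepsilon)^2kb/\pi+2$ of them. The total over all arcs is therefore at most $\alpha k$ for large $k$.

Write $t=x+iy$. The function
$$F(t)=\frac{e^{-ikt/2}Q(e^{it})}{\sin\nu t}\exp\Big(\frac{\varepsilon k}{4r}(r^2-t^2)\Big)$$
is analytic on the square $|x|,|y|\le r$. On the boundary of the square,
$$|e^{-ikt/2}Q(e^{it})|\le e^{k|y|/2},\qquad|\sin\nu t|\ge\tfrac14e^{\nu|y|},\qquad\operatorname{Re}(r^2-t^2)\le2r|y|.$$
The maximum principle gives $|F|\le4$ on the square.

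For $|x|<b$ we have $\operatorname{Re}(r^2-t^2)\ge r(r-b)\ge\varepsilon br$. Hence, in this part of the square,
$$|Q(e^{it})|\le4\exp\big(\tfrac32k|y|-\tfrac14\varepsilon^2bk\big).$$
This is at most $4e^{-\varepsilon^2bk/8}$ on the rectangle $|x|<b$, $|y|<\varepsilon^2b/12$. Take $\mathcal O$ to be the union, over all arcs, of the images of these rectangles. ∎

## VIII. Proofs for Main Results

### A. Proof of Theorem 5

*1) Proof of (i).* Fix $g_0\in G$. The set $\{t:\gamma_{g_0}(t)\in\Omega\}$ is open and has measure greater than $q/J$. It contains the closure of an open set $S$ with $|S|>q/J$. There is then a compact neighborhood of $g_0$ on which $\gamma_g(\overline S)\subset\Omega$.

Finitely many such neighborhoods cover $G$, and the corresponding points $\gamma_g(t)$ form a compact subset of $\Omega$. Choose a continuous $a$, with $0\le a\le1$ and compact support in $\Omega$, that equals one on this subset.

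Apply Theorem 3 to the finitely many pairs $(S,\Lambda_j)$. We obtain one constant $c>0$ such that, for all $g$, all $j$, and all finite sums,
$$\int_0^{2\pi}a(\gamma_g(t))\Big|\sum_{n\in\Lambda_j}c_ne^{int}\Big|^2\frac{dt}{2\pi}\ge c\sum_{n\in\Lambda_j}|c_n|^2. \tag{9}$$

Let $A$ be finitely supported in degrees at least $n_1$. Grouping the terms of (4) by mode gives $WA=\sum_jU_{\mu_j}B^j$. Here $B^j$ is supported in degrees belonging to $\Lambda_j$, and $\sum_j\|B^j\|^2=\|A\|^2$. Integration over $\chi$ removes the cross terms between different modes, so
$$\int_Ga(g\hat z)|WA|^2dg=\sum_j\int_Ga(g\hat z)|U_{\mu_j}B^j|^2dg .$$

Apply Lemma 10 to each term, and then apply (9) with $c_n=[B_n^j,e_n](g)$. By (1), $\int_G|c_n|^2dg=\|B_n^j\|^2$. The sum is therefore at least
$$c\|A\|^2-\sum_j|\langle\mathcal K_jB^j,B^j\rangle|,$$
where the $\mathcal K_j$ are compact. At high degrees this is at least $\frac c2\|A\|^2$. The bound extends to infinite sums by continuity, and Lemma 11 proves (i).

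*2) Proof of (ii).* After a rotation, we may assume that $\Omega$ meets the equator in a compact set $S$ with $|S|<q/J$. Choose $\alpha$ with $|S|<\alpha<q/J$, and take $\mathcal O$ and $Z_k$ from Lemma 12.

Let $L$ be large and put $k=\lfloor L/2\rfloor$. The functions $[e_n,p_n^\ell]$ with $L-k<n\le L$ span a subspace $E\subset V_L$ of dimension $qk$. Each $w\in E$ has the form
$$w=\sum_{\mu\in\mathcal M}\ \sum_{L-k<n\le L}c_{n\mu}[e_n,e_\mu],\qquad\sum|c_{n\mu}|^2=\|w\|^2 .$$

Let $\zeta=e^{i\phi}\sin\beta$, which is the projection of $g\hat z$ onto the equatorial plane. By (2), $[e_n,e_\mu]=b_{n\mu}\zeta^{n-n_1}u_\mu$, where $|b_{n\mu}|\le2^{n_1}\sqrt{2n+1}$ and
$$u_\mu=e^{in_1\phi+i\mu\chi}\cos^{n_1+\mu}\tfrac\beta2\,\sin^{n_1-\mu}\tfrac\beta2,\qquad|u_\mu|\le1.$$
It follows that
$$w=\zeta^{L-k+1-n_1}\sum_{\mu\in\mathcal M}u_\mu Q_\mu(\zeta). \tag{10}$$
The polynomials $Q_\mu$ have degree less than $k$ and depend linearly on $w$. By the Cauchy–Schwarz inequality, they are bounded by $CL\|w\|$ on the closed unit disk.

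Requiring every $Q_\mu$ to vanish on $Z_k$ imposes at most $J\alpha k<qk$ linear conditions. Some $w\in E$ with $\|w\|=1$ satisfies them all. We bound this $w$ at a point $g\in R_\Omega$ in two cases.

- If $\zeta\in\mathcal O$, then each $|Q_\mu(\zeta)|$ is at most $CLe^{-ck}$.
- If $\zeta\notin\mathcal O$, then $\zeta$ lies in the projection of $\Omega$ with $\mathcal O$ removed. This is a fixed compact subset of the open unit disk, so the first factor in (10) is exponentially small in $L$.

Thus $|w|\le CLe^{-cL}$ throughout $R_\Omega$, with constants independent of the probe. Squaring, integrating, and adjusting the constants proves (ii). ∎

### B. Proof of Theorem 6

For independent uniform phases $\xi_i$, Hoeffding's inequality applied to real and imaginary parts gives
$$\Pr\Big(\Big|\sum c_i\xi_i\Big|>t\Big)\le4\exp\Big(-\frac{t^2}{4\sum|c_i|^2}\Big). \tag{11}$$

*1) Comparison with the mean.* Let $\Pi_n$ be the projection of $H_n$ onto the modes $|\mu|\le k_n$. For $a\in C(G)$, the mean $\mathcal E(a)=\mathbb E\,W^*aW$ is block diagonal in $(n,\ell)$, with blocks
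$$\mathcal E_n(a)=\frac{2n+1}{2k_n+1}\int_Ga(g)\,\pi_n(g)\Pi_n\pi_n(g)^*\,dg. \tag{12}$$
The prefactor lies in $[1,1/\kappa]$. We claim that, almost surely,
$$W^*aW-\mathcal E(a)\quad\text{is compact for every }a\in C(G). \tag{13}$$

Both terms have norm at most $q\|a\|_\infty$. By the Peter–Weyl theorem, it suffices to treat the countably many functions $a(g)=\langle e_m,\pi_j(g)e_\nu\rangle$.

For such an $a$, equations (1) and (7) show that the block of $W^*aW$ from $(n,\ell)$ to $(n',\ell')$ vanishes unless $|n-n'|\le j$. Each remaining block is a deterministic operator, bounded uniformly in $n$, multiplied by the scalar
$$\big\langle p_{n'}^{\ell'},C_{n'}(p_n^\ell\otimes e_\nu)\big\rangle=\frac{\sum_\mu b_\mu\,\xi^{\ell'}_{n',\mu+\nu}\overline{\xi^\ell_{n,\mu}}}{\sqrt{(2k_n+1)(2k_{n'}+1)}} .$$
The sum is over $|\mu|\le k_n$ with $|\mu+\nu|\le k_{n'}$. The $b_\mu$ are Clebsch–Gordan coefficients, so $|b_\mu|\le1$.

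If $(n',\ell',\nu)=(n,\ell,0)$, this scalar is deterministic and the block equals its mean. Otherwise, the products of phases can be ordered so that each contains a phase absent from all earlier products. They are then independent uniform phases, and the scalar has mean zero. By (11), its modulus exceeds $n^{-1/4}$ with probability at most $4e^{-c\sqrt n}$. The Borel–Cantelli lemma shows that these blocks tend to zero almost surely. This proves (13).

*2) Proof of (i).* Work on the event (13), and let $R$ be open with $\kappa_*(R)<\kappa$. By compactness of $S^2$, there are finitely many $g_i\in R$ such that each $u\in S^2$ satisfies $|u\cdot g_i\hat z|<\kappa$ for some $i$. Choose a continuous $a$, with $0\le a\le1$ and compact support in $R$, that is positive at every $g_i$.

Put $h(t)=\max(\kappa-|t|,0)$. Then
$$b(u)=\int_Ga(g)\,h(g\hat z\cdot u)\,dg$$
is continuous and strictly positive on $S^2$. Since $\Pi_n\ge h(Y_3/n)$ and $\pi_n(g)Y_3\pi_n(g)^*=g\hat z\cdot Y$, equation (12) gives
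$$\mathcal E_n(a)\ge\mathcal B_n:=\int_Ga(g)\,h(g\hat z\cdot Y/n)\,dg,\qquad n\ge1 .$$

Consider the $C^*$-algebra of bounded sequences of operators on the $H_n$, modulo sequences whose norms tend to zero. We have $\|Y_iY_j-Y_jY_i\|\le n$ and $\sum_iY_i^2=n(n+1)I$. Hence the classes $y_i$ of the sequences $Y_i/n$ are commuting self-adjoint elements with joint spectrum in $S^2$.

The class of $(\mathcal B_n)$ is $b(y_1,y_2,y_3)$. Indeed, this identity follows by expansion when $h$ is a polynomial, and it extends to our $h$ by uniform approximation on $[-1,1]$. Consequently,
$$\liminf_{n\to\infty}\lambda_{\min}(\mathcal B_n)\ge\min b>0.$$
Together with (13), this gives $\int a|WA|^2dg\ge\frac12(\min b)\|A\|^2$ at high degrees. Lemma 11 proves (i).

*3) Proof of (ii).* Choose $\kappa'$ with $\kappa<\kappa'<\kappa_*(R)$. After a rotation, $|\cos\beta|\ge\kappa'$ on $R$. The function $w=[e_L,p_L^1]$ has norm one. By (2) and the Cauchy–Schwarz inequality,
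$$|w(g)|^2\le(2L+1)\Pr(|Z-L|\le k_L),$$
where $Z$ is binomial with $2L$ trials and success probability $\cos^2(\beta/2)$. Its mean is $L+L\cos\beta$. For large $L$ and $g\in R$, Hoeffding's inequality gives
$$|w(g)|^2\le2(2L+1)\exp\big(-(\kappa'L-k_L)^2/L\big).$$
Integrating over $R$ proves (ii).

*4) Proof of (iii).* For $\kappa=1$, equation (12) becomes $\mathcal E(a)=(\int a\,dg)I$. Since $|\partial R|=0$, there are continuous functions $a_-\le\mathbf 1_R\le a_+$ with $\int(a_+-a_-)\,dg<\varepsilon/2$.

Apply (13) to $a_-$, $a_+$, and the constant $1$. At high degrees, the quotient $\|WA\|_R^2/\|WA\|^2$ then lies within $\varepsilon$ of $|R|$. The corresponding subspace of $V_L$ has codimension bounded in $L$, so the min–max principle proves (iii). ∎

### C. Proof of Theorem 7

Let $X$ be the random vector determined by $\langle A,X\rangle=\sqrt{\sin\beta}\,WA(g)$, where $g$ is one sample position. Haar measure has density proportional to $\sin\beta$ in Euler angles. Thus $\mathbb E|\langle A,X\rangle|^2$ is a fixed multiple of $\|WA\|_R^2$. The probe completes $R$ in both cases, so
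$$c'\|A\|^2\le\mathbb E|\langle A,X\rangle|^2\le C'\|A\|^2, \tag{14}$$
with constants independent of $L$.

In case (a), inequality (3) bounds the coordinates of $X$ with $K^2=CN_D^{1/6}$.

In case (b), each value $[e_m,p_n^\ell](g)$ is a sum of the form (11) with $\sum|c_i|^2\le1/\kappa$. This function has Lipschitz constant at most $n\sqrt{2n+1}$ in the rotation-angle metric. For $n\ge2$, apply (11) with $t^2=36\kappa^{-1}\ln n$ on an $n^{-2}$-net of $O(n^6)$ points. A union bound over the net, $m$, and $\ell$ gives failure probability $O(n^{-2})$. By the Borel–Cantelli lemma, almost every probe satisfies
$$\|[e_m,p_n^\ell]\|_\infty^2\le C\ln(n+2)$$
for all indices. We may therefore take $K^2=C\ln N$.

In both cases the hypothesis becomes $M\ge CK^2s\ln^3N$. Apply Theorem 4 with $16s$ in place of $s$, with
$$T=\{z:\|z\|=1,\ \|z\|_1\le4\sqrt s\},$$
and with a fixed $\delta<\delta_0$ satisfying $c_1\delta(1+C')\le c'/2$. By (14), with the stated probability,
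$$\|P\Phi z\|^2\ge\tfrac12c'M\|z\|^2\qquad\text{whenever }\|z\|_1\le4\sqrt s\,\|z\|. \tag{15}$$

Put $z=\widehat A-A$. Feasibility of $A$ and minimality of $\widehat A$ give
$$\|P\Phi z\|\le2\sqrt M\epsilon,\qquad\|z\|_1\le2\sqrt s\,\|z\|+2\sigma_s(A)_1 .$$
Either $\|z\|\le\sigma_s(A)_1/\sqrt s$, or (15) applies and yields $\|z\|\le\sqrt{8/c'}\,\epsilon$. ∎

### D. Proof of Proposition 8

Every great circle has an arc-length parameter for which $\cos\beta=\rho\cos t$, with $0\le\rho\le1$. If the belt crosses the equator, its interval of values of $\cos\beta$ contains zero. Whenever $\cos t$ lies in this interval, so does $\rho\cos t$. The smallest fraction therefore occurs at $\rho=1$, where it equals $(\Theta_2-\Theta_1)/\pi$.

If $\Theta_2\le\pi/2$, the choice $u=\hat z$ gives $\kappa_*\ge\cos\Theta_2$. For any $u$, the function $u\cdot x$ attains its mean value $u_3\cos\Theta_2$ somewhere on the boundary circle $\beta=\Theta_2$. This gives the reverse inequality. ∎

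### E. Proof of Proposition 9

Put $\theta_n=(n+\frac12)\delta-\frac\pi4$. Darboux's formula [18, Thm. 8.21.8], applied to (6), gives
$$p_n=\cos\theta_n\,e_0-\sin\theta_n\,e_1+O(1/n).$$
Up to a compact operator, therefore, $WA=U_0B-U_1B'$, where $B_n=\cos\theta_nA_n$ and $B_n'=\sin\theta_nA_n$. The parallelogram identity gives
$$|f_g^B(t)|^2+|f_g^{B'}(t)|^2=\tfrac12\big(|f_g^A(t+\delta)|^2+|f_g^A(t-\delta)|^2\big).$$
Integrate over $\chi$ and apply Lemma 10. Up to the quadratic form of a compact operator, $\int a(g\hat z)|WA|^2dg$ equals
$$\int_G\int_0^{2\pi}\frac{a(\gamma_g(t-\delta))+a(\gamma_g(t+\delta))}2\,|f_g^A(t)|^2\frac{dt}{2\pi}\,dg. \tag{16}$$

By compactness, a small neighborhood of $S^2\setminus\Omega$ still contains no two points at distance $2\delta$. Choose a continuous $a$, with $0\le a\le1$ and compact support in $\Omega$, that equals one outside this neighborhood. At least one of the two values of $a$ in (16) then equals one, so (16) is at least $\frac12\|A\|^2$.

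Hence $\int a(g\hat z)|WA|^2dg\ge(\frac12-\varepsilon)\|A\|^2$ at high degrees. Lemma 11 shows that the probe completes $R_\Omega$. Since $W$ is an isometry when $q=1$, the min–max principle gives the statement about concentrations. ∎
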